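# A Short Proof of the Gaussian Process Limit of the Deep Image Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep image prior models an image as the response of a random convolutional network to a random input. Cheng, Gadelha, Maji and Sheldon showed that, on a stationary input, a two-layer network with erf units tends to a stationary Gaussian process with an arcsine kernel. Their argument depends on a closed form for a Gaussian integral of two error functions. We give a proof that needs no such integral. The ordinary central limit theorem is applied once per layer. Between the two applications the units saturate, so the kernel can be read off from the length of two arcs on a circle. The proof takes the limits in the stated order and does not require Gaussian weights.

## 1. Introduction

A convolutional network can serve as a model of images before it has seen any data. Ulyanov *et al.* [13] used untrained networks for denoising and inpainting, and called the effect the *deep image prior*. Cheng *et al.* [2] identified the limiting random field. Their main result, Theorem 1, says that a two-layer erf network maps a stationary input with covariance $K_x$ to a stationary Gaussian process (GP) with covariance $\frac{2}{\pi}\sin^{-1}(K_x(r)/K_x(0))$, as the numbers of input channels and filters grow.

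We give a simpler proof of this theorem. The first-layer weights in [2] have a fixed variance, so with $c$ input channels a pre-activation has size about $\sqrt c$. At that scale erf is a sign function. If we let $c\to\infty$ before computing any covariance, the hidden channels become the signs of independent Gaussian fields. The output is then a normalized i.i.d. sum, and its kernel is determined by the chance that a random line through the origin separates two vectors in the plane.

The ingredients are classical and are credited below. Our contribution is to show that, in this order, they suffice. The complete proof consists of four short steps. It does not condition on the input, and it uses no property of erf beyond its limits at $\pm\infty$.

## 2. Related work

**The deep image prior as a GP.** The only earlier proof of the theorem that we know is the one in [2]. It freezes the input and applies the central limit theorem (CLT) over the filters. It then evaluates the resulting random kernel by a formula of Williams [17]. Finally, it passes to infinitely many channels using the strong law of large numbers. Section 3.2 compares the two arguments.

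**Deep networks and GPs.** Neal [10] introduced the CLT over hidden units. He also studied step-function units, which sigmoids with large weights resemble. Applying the CLT one layer at a time is the method of Lee *et al.* [8]. Tsuchida *et al.* [12] used a CLT in the input dimension to treat non-Gaussian weights. Simultaneous limits appear in [9, 6], and convolutional networks in [4, 7, 1]. The general theorems of Hanin [6] and of Bassetti and De Palma [1] keep the input dimension fixed, so they do not cover the saturating regime studied here.

**Signs of Gaussian variables.** The arcsine formula for the signs of two correlated Gaussians is due to Sheppard [11]. Van Vleck and Middleton [16] applied it to clipped stationary noise. The planar derivation that we reproduce is the well-known random-hyperplane argument, as in Goemans and Williamson [5]. The same angle gives the step-function kernel of Cho and Saul [3].

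## 3. Limiting GP for Convolutional Networks

We fix the model, state the theorem, and then record what else its proof gives.

### 3.1. The Network and Its Input

Positions $s,t$ lie in $\mathbb Z^p$, for any number $p$ of spatial dimensions. The channels $x_1,x_2,\dots$ of the input $X$ are i.i.d. copies of a wide-sense stationary process:
$$
\mathbb E[x_i(t)]=0,\qquad \mathbb E[x_i(s)x_i(t)]=K_x(t-s),\qquad 0<K_x(0)<\infty .
$$
Write $\rho(r)=K_x(r)/K_x(0)$. We assume neither strict stationarity nor any higher moment.

The network reads $c$ channels through $H$ filters $U=(u_1,\dots,u_H)$, supported on a set $D$ of $d$ offsets. Its pre-activations and output are
$$
y_k(t)=\sum_{i=1}^{c}\sum_{j\in D}u_k(i,j)\,x_i(t-j),
\qquad
z(t)=\frac1{\sqrt H}\sum_{k=1}^{H}w_k\operatorname{erf}y_k(t). \tag{1}
$$
The $u_k(i,j)$ are i.i.d. with mean zero and fixed variance $\sigma_u^2\in(0,\infty)$. The $w_k$ are i.i.d. with mean zero and variance one. The families $X$, $U$ and $w$ are independent. The model of [2] is the case of Gaussian weights, with second-layer weights $v_k=w_k/\sqrt H$. For a finite image, keep only the positions whose windows lie inside it.

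We write $\Rightarrow$ for convergence in distribution. For processes, this means convergence on every finite set of positions. The proof of the theorem uses three textbook facts about random vectors [14, Ch. 2].

* **CLT.** If $A_1,A_2,\dots$ are i.i.d. and centered with finite covariance $\Sigma$, possibly singular, then $n^{-1/2}\sum_{i\le n}A_i\Rightarrow N(0,\Sigma)$.
* **Continuous mapping.** If $Y_n\Rightarrow Y$ and a measurable map $f$ is almost surely continuous at $Y$, then $f(Y_n)\Rightarrow f(Y)$.
* **Slutsky's lemma.** If $Y_n\Rightarrow Y$ and $Y_n'-Y_n\to0$ in probability, then $Y_n'\Rightarrow Y$.

### 3.2. Limiting Distribution for Stationary Inputs

**Theorem 1** (Cheng *et al.* [2], for Gaussian weights). *As $c\to\infty$ and then $H\to\infty$, the process $z$ in (1) converges in distribution to the centered stationary Gaussian process with covariance*
$$
K_z(r)=\frac2\pi\sin^{-1}\frac{K_x(r)}{K_x(0)} .
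$$

The proof is in the Appendix. It establishes the two arrows in
$$
z\ \underset{c\to\infty}{\Longrightarrow}\ \frac1{\sqrt H}\sum_{k=1}^H w_k\operatorname{sgn}g_k\ \underset{H\to\infty}{\Longrightarrow}\ GP(0,K_z),
$$
where the $g_k$ are independent copies of $GP(0,\rho)$.

**Comparison with the earlier proof.** The argument in [2] needs Williams' identity [17]: for $u\sim N(0,\sigma_u^2I)$,
$$
\mathbb E\big[\operatorname{erf}(a^Tu)\operatorname{erf}(b^Tu)\big]
=\frac2\pi\sin^{-1}\frac{2\sigma_u^2\,a^Tb}{\sqrt{(1+2\sigma_u^2\|a\|^2)(1+2\sigma_u^2\|b\|^2)}} . \tag{2}
$$
Equation 2 of [2] omits the two 1's in the denominator. As printed it gives the value 1 at $a=b$, which is impossible because $|\operatorname{erf}|<1$. The discrepancy vanishes as $c\to\infty$, so the theorem is unaffected.

The quickest derivation of (2) that we know writes each erf as an expected sign, using an auxiliary Gaussian variable, and then applies Sheppard's formula. Thus the only kernel computation in our proof is already one part of that derivation. The table lists the differences.

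| | Argument of [2] | This proof |
|---|---|---|
| Non-linearity | Identity (2), cited | $\operatorname{erf}(\pm\infty)=\pm1$ and an arc length |
| Sum over filters | CLT given $X$, with a random kernel | CLT, with a deterministic kernel |
| Sum over channels | Strong law for three inner products | The same CLT |
| Removing the conditioning on $X$ | Needed, left implicit | Not needed |
| Reaching the order "$c$, then $H$" of [2, §3.3] | Exchange of limits, left implicit | Direct |
| Filter weights | Gaussian | Any centered law of finite variance |

### 3.3. Beyond the Sequential Limit

Nothing in this subsection is needed for Theorem 1. We first note that, in the Gaussian model of [2], the order of the limits is immaterial.

**Proposition 1.** *If the $w_k$ are Gaussian, the conclusion of Theorem 1 also holds as $\min(c,H)\to\infty$, and as $H\to\infty$ followed by $c\to\infty$.*

This follows from a variance bound involving two filters. The proof is in the Appendix.

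**Fixed input.** Suppose the filters are Gaussian, and let $\lambda=\sigma_u\sqrt{cdK_x(0)}$. Given $X$, the processes $y_k/\lambda$ are independent, centered and Gaussian, with covariance
$$
\frac1{cdK_x(0)}\sum_{i=1}^c\sum_{j\in D}x_i(s-j)\,x_i(t-j).
$$
By the strong law, almost surely this tends to $\rho(t-s)$ for all $s,t$. So the conclusion of Step 1 in the Appendix holds given almost every $X$, and the later steps are unchanged. Hence Theorem 1 and Proposition 1 also hold for almost every fixed input.

**Other non-linearities.** The proof of Theorem 1 applies verbatim to any measurable function with limits $\pm1$ at $\pm\infty$, such as $\tanh$. The kernel is the same.

**Scale of the weights.** Rescaling the filters leaves $y_k/\lambda$ unchanged. The scale $\sigma_u$ may therefore depend on $c$, provided $c\sigma_u^2\to\infty$. This condition cannot be dropped. If $\lambda\to\lambda_0<\infty$ along a subsequence, continuous mapping gives $\operatorname{erf}(\lambda_0g_k)$ in place of $\operatorname{sgn}g_k$. The limiting variance is then $\mathbb E[\operatorname{erf}^2(\lambda_0g_1(t))]<1=K_z(0)$.

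## 4. Conclusion

The GP limit of [2] follows from two uses of the i.i.d. central limit theorem and an angle in the plane. The proof also explains the kernel: it is the covariance of clipped Gaussian noise. This is why it does not depend on the filter size, the variance of the filters, the law of the weights, or the shape of the sigmoid.

## Appendix

**Proof of Theorem 1.** Restrict all processes to a finite set of positions. Functions act on arrays entrywise.

*Step 1: sum over channels.* Fix $H$. By (1), the array $y=(y_k(t))_{k,t}$ is a sum of $c$ i.i.d. centered arrays, one per channel. Distinct weights are uncorrelated and independent of $X$, so each summand $A$ has covariance
$$
\mathbb E[A_k(s)A_l(t)]=\mathbf 1[k=l]\;d\,\sigma_u^2\,K_x(t-s).
$$
With $\lambda=\sigma_u\sqrt{cdK_x(0)}$, the CLT gives $y/\lambda\Rightarrow g=(g_1,\dots,g_H)$ as $c\to\infty$. The $g_k$ are jointly Gaussian and uncorrelated, hence independent. Each is centered with covariance $\rho(t-s)$.

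*Step 2: saturate.* Every entry of $g$ is standard normal, hence almost surely nonzero. By continuous mapping, $\operatorname{sgn}y=\operatorname{sgn}(y/\lambda)\Rightarrow\operatorname{sgn}g$. Since $\lambda\to\infty$, for every $M$ we have
$$
\limsup_{c\to\infty}\,\mathbb P(|y_k(t)|\le M)\le\inf_{\delta>0}\mathbb P(|g_k(t)|\le\delta)=0 .
$$
As $\operatorname{erf}(\pm\infty)=\pm1$, it follows that $\operatorname{erf}y-\operatorname{sgn}y\to0$ in probability. Slutsky's lemma gives
$$
\operatorname{erf}y\Rightarrow\operatorname{sgn}g. \tag{3}
$$

*Step 3: sum over filters.* Since $w$ is independent of $y$, (3) gives $z\Rightarrow H^{-1/2}\sum_{k\le H}w_k\operatorname{sgn}g_k$ as $c\to\infty$, with $w$ independent of $g$. These summands are i.i.d. and centered, and their law does not depend on $H$. By the CLT, the limit as $H\to\infty$ is centered Gaussian with covariance $\mathbb E[\operatorname{sgn}g_1(s)\operatorname{sgn}g_1(t)]$.

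*Step 4: measure the angle.* Take unit vectors $e,e'\in\mathbb R^2$ at angle $\theta=\cos^{-1}\rho(t-s)\in[0,\pi]$, and let $G\sim N(0,I_2)$. The centered Gaussian pairs $(g_1(s),g_1(t))$ and $(e^TG,e'^TG)$ have the same covariance, hence the same law. The direction of $G$ is uniform on the circle, and the two signs differ on two arcs of length $\theta$. They therefore differ with probability $\theta/\pi$, and
$$
\mathbb E[\operatorname{sgn}g_1(s)\operatorname{sgn}g_1(t)]=1-\frac{2\theta}{\pi}=\frac2\pi\sin^{-1}\rho(t-s)=K_z(t-s). \tag{4}
$$
This depends only on $t-s$, so the limiting Gaussian process is stationary. $\qquad\blacksquare$

**Proof of Proposition 1.** We use the standard variance argument for exchangeable units, as in [6, §2.1]. Restrict again to finitely many positions, and let $K$ be the matrix $(K_z(t-s))_{s,t}$. Given $X$ and $U$, the vector $z$ is centered Gaussian with covariance
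$$
C(s,t)=\frac1H\sum_{k=1}^H\operatorname{erf}y_k(s)\operatorname{erf}y_k(t).
$$
Fix $s,t$ and put $\xi_k=\operatorname{erf}y_k(s)\operatorname{erf}y_k(t)-K(s,t)$. These variables are exchangeable and satisfy $|\xi_k|\le2$, so
$$
\mathbb E\big[(C(s,t)-K(s,t))^2\big]\le\frac4H+\big|\mathbb E[\xi_1\xi_2]\big| .
$$
The last term does not depend on $H$. By (3) with two filters, $(\xi_1,\xi_2)$ converges in distribution to an independent pair, which is centered by (4). Boundedness then gives $\mathbb E[\xi_1\xi_2]\to0$ as $c\to\infty$.

Thus $C\to K$ in probability as $\min(c,H)\to\infty$. For every vector $a$, bounded convergence gives
$$
\mathbb E\,e^{\mathrm i a^Tz}=\mathbb E\,e^{-a^TCa/2}\longrightarrow e^{-a^TKa/2}. \tag{5}
$$
Pointwise convergence to a characteristic function implies convergence in distribution, by Lévy's theorem [14, Ch. 2]. This proves the first claim.

For fixed $c$, the $\xi_k$ are bounded and i.i.d. given $X$. By the strong law [15, Ch. 3], $C$ has an almost sure limit as $H\to\infty$. The identity in (5) then shows that $z$ converges in distribution to a Gaussian mixture. Since these inner limits exist and the double limit (5) exists, the iterated limit equals the double limit. $\qquad\blacksquare$

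## References

[1] F. Bassetti and V. De Palma. Gaussian equivalence for CNN with non-Gaussian weights. arXiv:2610.25928, 2026.

[2] Z. Cheng, M. Gadelha, S. Maji, and D. Sheldon. A Bayesian perspective on the deep image prior. In *CVPR*, 2019. arXiv:1904.07457.

[3] Y. Cho and L. K. Saul. Kernel methods for deep learning. In *NIPS*, 2009.

[4] A. Garriga-Alonso, C. E. Rasmussen, and L. Aitchison. Deep convolutional networks as shallow Gaussian processes. In *ICLR*, 2019. arXiv:1808.05587.

[5] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42(6):1115–1145, 1995.

[6] B. Hanin. Random neural networks in the infinite width limit as Gaussian processes. arXiv:2107.01562, 2021.

[7] R. Novak, L. Xiao, J. Lee, Y. Bahri, G. Yang, J. Hron, D. A. Abolafia, J. Pennington, and J. Sohl-Dickstein. Bayesian deep convolutional networks with many channels are Gaussian processes. In *ICLR*, 2019. arXiv:1810.05148.

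[8] J. Lee, Y. Bahri, R. Novak, S. S. Schoenholz, J. Pennington, and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. In *ICLR*, 2018.

[9] A. G. de G. Matthews, M. Rowland, J. Hron, R. E. Turner, and Z. Ghahramani. Gaussian process behaviour in wide deep neural networks. arXiv:1804.11271, 2018.

[10] R. M. Neal. Priors for infinite networks. In *Bayesian Learning for Neural Networks*, Chapter 2. Springer, 1996.

[11] W. F. Sheppard. On the application of the theory of error to cases of normal distribution and normal correlation. *Phil. Trans. R. Soc. A*, 192:101–167, 1899.

[12] R. Tsuchida, F. Roosta-Khorasani, and M. Gallagher. Invariance of weight distributions in rectified MLPs. In *ICML*, 2018. arXiv:1711.09090.

[13] D. Ulyanov, A. Vedaldi, and V. Lempitsky. Deep image prior. In *CVPR*, 2018.

[14] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

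[15] S. R. S. Varadhan. *Probability Theory*. Courant Lecture Notes 7, American Mathematical Society, 2001.

[16] J. H. Van Vleck and D. Middleton. The spectrum of clipped noise. *Proc. IEEE*, 54(1):2–19, 1966.

[17] C. K. I. Williams. Computing with infinite networks. In *NIPS*, pages 295–301, 1996.
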